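# An Exponential Lower Bound for Fixed Priority Circuit Canceling in Generalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Edmonds and Karp and of Goldberg and Tarjan choose each augmentation by a fixed priority order, which depends on the graph and the costs but not on the capacities. Wayne's polynomial circuit-canceling algorithm for generalized flow instead consults the residual capacities at every step. We prove that no fixed priority order can take its place. There is a planar graph with $m$ arcs and fixed gain factors on which every priority order of the generalized augmenting paths needs $2^{\Omega(m)}$ augmentations, for some capacities of polynomial bit length, to reach even half of the maximum flow. On a larger graph, not required to be planar, the same bound holds in expectation for an order drawn at random before the run.

We also consider rules that rank each augmenting path using the residual capacities of its own arcs, rounded to powers of $\alpha$. For $2^{27}\le\alpha\le 2^{m/16}$, every such rule needs $\Omega(m\sqrt{\alpha}/\log\alpha)$ augmentations in the worst case to reach half of the optimum. Wayne's rule with rounded capacities needs $O(m\alpha)$.

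## 1 Introduction

In a generalized network, the flow on an arc $e$ is multiplied by a gain factor $\gamma(e)$ as it passes through. The *generalized maximum flow problem* asks to deliver as much flow as possible to a sink. It is a special case of generalized minimum cost circulation. Its improving circuits are the *generalized augmenting paths* (GAPs), each made of a flow-generating cycle and a path that carries the surplus to the sink. A primal algorithm must decide which GAP to use next.

For traditional networks, the corresponding decision can be made once and for all. Edmonds and Karp [5] list the paths by number of arcs, and Goldberg and Tarjan [7] list the cycles by mean cost. Both algorithms repeatedly use the first item on the list that is present in the residual graph, and both are strongly polynomial. We call an algorithm of this form a *priority rule*.

Wayne [15] gave the first polynomial algorithm that augments only along GAPs, and more generally along the circuits of the minimum cost problem. He remarked that the analysis of minimum mean canceling does not survive the introduction of gains. He therefore built on Wallacher's rule [14], which weights each arc by the reciprocal of its current residual capacity. His algorithm reaches relative error $\epsilon$ after $O(m\log(1/\epsilon))$ augmentations. This leaves open whether a better notion of "mean" or "shortest" would do as well without the capacities.

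We show that none does. We construct one planar graph with gains on which *every* priority rule takes exponentially many augmentations to reach half of the optimum, for suitable capacities (Theorem 8). The order may depend on the graph and the gains in any way, and need not be efficiently computable. Only the capacities are chosen after it. Neither shorter steps nor a randomly drawn order (Theorem 10, in expectation) removes the exponential bound.

We then ask how accurately a rule must know the residual capacities. Suppose it scores each GAP from the residual capacities of its arcs, rounded to powers of $\alpha$. For $2^{27}\le\alpha\le2^{m/16}$, the best such rule needs between $\Omega(m\sqrt\alpha/\log\alpha)$ and $O(m\alpha)$ augmentations to reach half of the optimum (Theorem 11). Our hard runs keep all positive residual capacities within a factor $\alpha$ of each other, and for such runs the lower bound is tight up to logarithmic factors (Theorem 12).

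Earlier lower bounds concern particular rules or families of rules. Zadeh [16] showed that successive shortest paths can take exponentially many steps. By Truemper's correspondence between gains and costs [12], his example also applies to Onaga's highest-gain rule [11]. McCormick and Shioura [9] showed that Wallacher's rule need not terminate. For the simplex method, Disser, Loho, Maat, and Mosis [4] treat classes of pivot rules that use only comparisons of certain input data. The closest result we know is due to Black [1]. He gives, for each norm, a linear program on which steepest edge is exponential, and a single program that works for all norms in which the coordinate vectors have length one. Our rules need not come from a norm, and they are chosen with full knowledge of the constraint matrix and the objective.

The obstacle lies in the selection rule. Generalized maximum flow and generalized minimum cost flow have strongly polynomial algorithms [13, 2], and circuit walks of strongly polynomial length always exist [10]. Our bounds do not apply to algorithms that revise their order over time or that interleave other operations, such as rounding to a vertex.

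The proof plays two classical bad examples against each other. The first is the zigzag across a thin arc, familiar from [5]. An order that avoids all zigzags must have a convexity property (§3). The second is Zadeh's network (§4). The link between them is that, with gains, an improving cycle in one part of the network can serve as the source for another part. We use as the source the cycle that the order likes least. Convexity then forces the order to choose highest-gain paths, and it follows Zadeh's long sequence either forward or backward (§5).

## 2 Preliminaries

We use the antisymmetric formulation of generalized flow, as in [6]. A *gain graph* is an undirected graph with a sink $t$, possibly with parallel edges. Each edge consists of two opposite arcs $e$ and $\bar e$, with positive gains satisfying $\gamma(\bar e)=1/\gamma(e)$. The number of arcs is $m$.

A *flow* is a real function $f$ on the arcs such that $f(\bar e)=-\gamma(e)f(e)$ and

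$$\sum_{e\text{ leaving }v}f(e)=0\qquad\text{for all }v\ne t .$$

Its *value* is $\mathrm{val}(f)=-\sum_{e\text{ leaving }t}f(e)$. Given capacities $u\ge0$ on the arcs, $f$ is *feasible* if $f\le u$. We write $\mathrm{OPT}$ for the largest value of a feasible flow. All runs start from $f=0$.

This convention does not distinguish sending flow on $\bar e$ from undoing flow on $e$. If nonnegative flows are preferred, keep one arc $e$ of each edge, and give it capacity $u(e)+u(\bar e)/\gamma(e)$ and starting flow $u(\bar e)/\gamma(e)$. Take the resulting imbalances as supplies and demands. The residual network of this starting flow is exactly our instance.

### 2.1 Residual Networks and GAPs

The *residual capacity* of an arc is $u_f(e)=u(e)-f(e)$, and the arc is *residual* if this is positive. Paths and cycles are simple and directed, and never use both arcs of an edge. Their gain is the product of the gains of their arcs. The reverse of a path $P$ is $\bar P$. A cycle is *generating* if its gain exceeds one.

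A *GAP* consists of a generating cycle and a path to $t$, called the *tail*, that meets the cycle only in its first node, the *root*. The tail is trivial if the cycle contains $t$. A connected graph with exactly one undirected cycle contains at most one GAP.

Each GAP carries a flow that is unique up to scaling: if $s$ units leave the root along the cycle $C$, then $s(\gamma(C)-1)$ units enter the tail. To *augment* is to add a positive multiple of this flow while staying feasible. The step is *maximal* if it saturates an arc.

Attach to $t$ an uncapacitated loop of gain $1/2$ and negative cost, and give all other arcs cost zero. The GAPs then correspond to the negative cost circuits of [15]. Thus our lower bounds also hold for the minimum cost problem.

For positive weights $w$, let $\|h\|_w=\sum_e w(e)\max\{h(e),0\}$. The *ratio* of a nonzero flow $h$ is $\mathrm{val}(h)/\|h\|_w$. The following consequence of conformal decomposition is needed only for our upper bounds.

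**Lemma 1 (see [8] and [15, Lemmas 1 and 4]).** *If a flow $h$ has positive value, then some GAP that uses only arcs with $h(e)>0$ has ratio at least that of $h$.*

A gain graph is *moderate* if every path and cycle has gain in $[1/2,2]$. Define the *loss* of an edge to be $1-\min\{\gamma(e),\gamma(\bar e)\}$. A graph is moderate whenever the losses along each path and cycle sum to at most $1/2$. In such a graph, one thin arc limits a whole augmentation.

**Lemma 2.** *In a moderate graph, let $h$ be a flow along a GAP whose cycle has gain at least $1+\theta$, where $0<\theta\le1$. Suppose that at most one unit enters some arc of the GAP, or at most one unit leaves it. Then $\mathrm{val}(h)\le2$, and $|h(e)|\le4/\theta$ for every arc $e$.*

*Proof.* Let $s$ units leave the root along the cycle. The amounts entering and leaving the arcs lie in $[s/2,2s]$ on the cycle and in $[s\theta/2,2s]$ on the tail. Hence $s\le2/\theta$, which gives the second claim.

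If the given arc is on the tail, at most two units reach $t$. If it is on the cycle, at most two units return to the root. At most half of that amount enters the tail, so again at most two units reach $t$. $\square$

### 2.2 Priority Rules

A *priority order* is a total order $\prec$ on the GAPs of a gain graph. Its *priority rule* always augments along the first GAP whose arcs are all residual. We write $\max\{x,y\}$ for the later of two GAPs. Unless we say otherwise, the step lengths are arbitrary.

Examples include fewest arcs, highest gain, and best ratio for fixed weights $w$, with ties broken in any fixed way. The choice $w\equiv1$ gives *minimum mean canceling*.

A capacity function is *$L$-hard* for an order if $\mathrm{OPT}\ge L/32$ and, in every run, each of the first $L$ augmentations adds at most 2 to the value. For $0<\varphi\le1$, the rule then needs at least $\varphi L/64$ augmentations to reach value $\varphi\,\mathrm{OPT}$.

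## 3 Forks

In this section we identify a property that every efficient order must have.

A triple $(x,y,z)$ of GAPs is a *fork* at an edge if:

- $x$ and $y$ traverse the edge in opposite directions, and
- after the edge is deleted from the undirected union of $x$ and $y$, the only GAP that remains is $z$.

For $0<\theta\le1$, it is a *$\theta$-fork* if every generating cycle in the union has gain at least $1+\theta$. An order *respects* the fork if $z\prec\max\{x,y\}$.

An order that does not respect a fork can be made to zigzag.

**Lemma 3.** *In a moderate graph, let $(x,y,z)$ be a $\theta$-fork at the edge $\{e,\bar e\}$, and let $L$ be a positive integer. Set $u(e)=1$ and $u(\bar e)=0$. Give capacity $8L/\theta$ to both arcs of every other edge of the union, and zero to all remaining arcs.*

*Then $u$ is $L$-hard for every order that does not respect the fork. If such an order takes maximal steps, all positive residual capacities stay in $[1/2,12L/\theta]$ through the first $L$ augmentations.*

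*Proof.* Every feasible flow has $0\le f(e)\le1$. Hence Lemma 2 applies to every augmentation that uses $e$ or $\bar e$. After at most $L$ such augmentations, the other arcs of the union have residual capacity in $[4L/\theta,12L/\theta]$.

One of $e$ and $\bar e$ is always residual, so during this time one of $x$ and $y$ is available. Both precede $z$, so the rule does not choose $z$. Every other GAP in the union uses $e$ or $\bar e$. By induction, each of the first $L$ augmentations uses one of these two arcs and adds at most 2 to the value. A maximal step must saturate that arc, and it leaves residual capacity $1$ or $\gamma(e)$ on the opposite one.

Finally, it is feasible to send $4L/\theta$ units from the root of $z$ along its cycle. This shows that $\mathrm{OPT}\ge2L$. $\square$

## 4 Ladders

In this section we describe a version of Zadeh's network [16] with gains in place of costs. Fix $k\ge1$, and set

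$$\delta=2^{-k-7},\qquad \beta_i=1-(2^i-1)\delta\quad(0\le i\le k).$$

For $i\ge1$, expanding the square gives

$$\beta_{i-1}^2\ \ge\ \beta_i+\delta. \tag{1}$$

The *ladder* $Z_k$ has two nodes $a_i,b_i$ on each *level* $i=0,\dots,k$. Its edges are listed below by their *forward* arcs.

| Type | Forward arcs | Gain |
|---|---|---|
| central | $(a_0,b_0)$ | $1$ |
| straight, $1\le i\le k$ | $(a_i,a_{i-1})$ and $(b_{i-1},b_i)$ | $1$ |
| cross, $1\le i\le k$ | $(a_i,b_{i-1})$ and $(a_{i-1},b_i)$ | $\beta_i$ |

Levels $0,\dots,i$ induce the subgraph $Z_i$. The total loss of the ladder is less than $2^{k+2}\delta=1/32$. By induction, $Z_i$ has a planar drawing with $a_i$ and $b_i$ on the outer face.

A path is *rising* if each arc goes up one level, and *descending* if each arc goes down one level. A *corner* is a path $b_{i-1}\to c\to a_{i-1}$ with $c\in\{a_i,b_i\}$. It consists of a forward straight arc and a reversed cross arc, so its gain is $1/\beta_i$. The next lemma shows that corners are responsible for all generating cycles.

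**Lemma 4.**

*(a) Every path from $a_i$ to $b_i$ in $Z_i$ descends, possibly crosses the central edge, and then rises. Its gain lies in $[\beta_i^2,1]$.*

*(b) Every cycle of $Z_k$ with gain at least one contains a corner. Every generating cycle consists of a corner from $b_{i-1}$ to $a_{i-1}$ and a path back to $b_{i-1}$ in $Z_{i-1}$, for some $i$. Its gain is at least $1+\delta$.*

*Proof.* (a) The case $i=0$ is clear. For $i\ge1$, a path with two arcs has gain $\beta_i$. Any longer path contains a path between $a_{i-1}$ and $b_{i-1}$ in $Z_{i-1}$. Let $g\in[\beta_{i-1}^2,1]$ be the gain of that subpath when traversed from $a_{i-1}$. The whole path has gain $g$ or $\beta_i^2/g$, and both lie in the stated interval. The shape follows by the same induction.

(b) Let $i$ be the highest level that the cycle visits. If it contains both $a_i$ and $b_i$, then it has four arcs and gain one, and it contains a corner. Otherwise it has the stated form in one of its two orientations. By (a) and (1), the gain of that orientation is at least $\beta_{i-1}^2/\beta_i\ge1+\delta$. $\square$

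Next we describe Zadeh's sequence. For a path $P_j$ through the central edge, let $p_j$ be the path flow along $P_j$ that carries one unit on that edge. Given paths $P_1,P_2,\dots$, put $g_j=p_1+\dots+p_j$, and define $g_\tau$ for real $\tau$ by linear interpolation. These functions conserve flow except at $a_k$ and $b_k$.

**Lemma 5.** *There are capacities on $Z_k$ and paths $P_1,\dots,P_{2^k}$ from $a_k$ to $b_k$, each through the central edge, such that for $0\le\tau\le2^k$:*

*(a) $g_\tau$ obeys the capacities, and $g_j$ saturates the central arc of $P_j$;*

*(b) the residual graph of $g_\tau$ contains no corner;*

*(c) if $\tau$ is an integer, all positive residual capacities lie in $[1/2,2^{k+1}]$.*

*Proof.* All reversed arcs get capacity zero. In $Z_0$, the central arc has capacity one and is the only path.

Let $Q_1,\dots,Q_N$ be the paths for $Z_{i-1}$. The paths for $Z_i$ are $Q_1,\dots,Q_N$, extended by the two straight arcs, followed by $\bar Q_N,\dots,\bar Q_1$, extended by the two cross arcs. The capacity of each new forward arc is the total amount that these paths send into it.

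On $Z_{i-1}$, the new $g_\tau$ equals the old $g_\tau$ for $\tau\le N$, and the old $g_{2N-\tau}$ for $\tau\ge N$. The flow on the central arc alternates between 0 and 1 at integer times. The new straight arcs fill during $[0,N]$, and the new cross arcs fill during $[N,2N]$. This gives (a).

A new cross arc carries flow only when the new straight arcs are saturated, which gives (b). At integer times, each residual capacity of a new edge is a sum of at most $N$ amounts carried by the path flows. Each amount lies in $[1/2,2]$, which gives (c). $\square$

Let $H_j$ be the residual graph of $g_\tau$ for $j-1<\tau<j$. Residual capacities are affine on this interval, so $H_j$ is the union of the residual graphs of $g_{j-1}$ and $g_j$. It contains no corner. It contains $P_j$ and $\bar P_j$, and also $P_{j+1}$ and $\bar P_{j-1}$ when these exist.

## 5 The Lower Bound

In this section we show that an order that respects forks can be made to follow half of Zadeh's sequence. Throughout, $M=2^{k-1}$.

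### 5.1 The Network

The graph $G_k$ has a sink $t$ and two *hubs*, each joined to $t$ by an edge of gain one. For each hub $r$, with $r'$ the other hub, there are two copies of $Z_k$ that *leave* $r$. Each is attached by two *connectors*: $(r,a_k)$ with gain $15/16$, and $(b_k,r')$ with gain one.

Thus four ladders and the path through $t$ run in parallel between the hubs. The graph is planar and has $32k+28$ arcs. Its total loss is less than $3/8$, so it is moderate.

For later use in §6, Lemmas 6 and 7 allow extra edges between ladders and hubs, provided that the graph stays moderate.

A GAP is *local* to a ladder and a hub $r$ if its tail ends with $(r,t)$ and all its nodes other than $r$ and $t$ lie in that ladder. It is *inner* if, in addition, its cycle lies in the ladder and its tail consists of a possibly trivial rising path, a connector, and $(r,t)$.

Let $X$ be a local GAP with hub $r$. Choose a ladder $Z$ that leaves $r$ and is not the ladder of $X$. There are two ways to drive flow through $Z$.

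- For a path $P$ from $a_k$ to $b_k$ in $Z$, the GAP $F(P)$ is obtained from $X$ by replacing its last arc $(r,t)$ with the route $r\to a_k\xrightarrow{P}b_k\to r'\to t$.
- For a path $P$ from $b_k$ to $a_k$ in $Z$, the GAP $B(P)$ is the cycle $t\to r'\to b_k\xrightarrow{P}a_k\to r\to t$. Its gain is at least $16/15$ by Lemma 4(a).

We write $K(P)$ for $F(P)$ or $B(P)$, according to the direction of $P$.

### 5.2 Forcing Zadeh's Sequence

The first lemma says that any competitor of a Zadeh path can be moved toward it by a fork whose other member is an inner GAP.

**Lemma 6.** *Let $Q$ be $P_j$ or $\bar P_j$, and let $P\ne Q$ be a path in $H_j$ with the same start and end. There are an inner GAP $y$ of $Z$ and a path $P'$ in $H_j$ such that $(K(P),y,K(P'))$ is a fork, and $P'$ shares a longer final segment with $Q$ than $P$ does.*

*Proof.* Let the longest common final segment of $P$ and $Q$ begin at node $w$. This segment is rising. Otherwise it would contain the central edge and the whole rising part of $Q$. Only one node on each positive level would then be left for the descending part of $P$, and Lemma 4(a) would give $P=Q$.

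Let $v$ be the last node of $Q$ before $w$ that lies on $P$. Then $v$ precedes $w$ on $P$, and the segments $P[v,w]$ and $Q[v,w]$ are distinct and internally disjoint. The first segment and the reverse of the second form a cycle in $H_j$. Since $H_j$ has no corner, this cycle has gain less than one, by Lemma 4(b). Its reverse $D$ is therefore generating.

Let $y$ have cycle $D$ and root $w$, with a tail that follows $K(P)$ from $w$ to $t$. This is an inner GAP. Obtain $P'$ from $P$ by replacing $P[v,w]$ with $Q[v,w]$.

The GAPs $K(P)$ and $y$ traverse every edge of $P[v,w]$ in opposite directions. Deleting one such edge from their union leaves $K(P')$ with at most two pendant paths. Hence $K(P')$ is the only GAP that remains. $\square$

The next lemma is the main step.

**Lemma 7.** *Let $X$ be a local GAP whose cycle has gain at least $1+\theta$, where $0<\theta\le\delta$. There are two capacity functions $u_F$ and $u_B$, depending only on $X$ and $\theta$, with the following property. If an order respects every $\theta$-fork and places no inner GAP after $X$, then one of the two is $M$-hard for it.*

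*With maximal steps on that instance, all positive residual capacities stay in $[1/2,12M/\theta]$ through the first $M$ augmentations.*

*Proof.* Fix $Z$ as in §5.1. Every fork used below lies in the graph formed by $X$, the ladder $Z$, its connectors, and the two edges at $t$. The generating cycles of this graph are the cycle of $X$, cycles in $Z$, and the cycles $B(P)$. All have gain at least $1+\theta$, so the order respects these forks.

Call a GAP *late* if it comes after $X$.

**Step 1: a late Zadeh path beats its competitors.** Let $Q$ and $P$ be as in Lemma 6. Since $y\preceq X$, that lemma gives $K(P')\prec\max\{K(P),X\}$. Repeating until the path becomes $Q$, we obtain $K(Q)\prec\max\{K(P),X\}$. Consequently,

$$K(Q)\text{ is late}\quad\Longrightarrow\quad K(Q)\prec K(P). \tag{2}$$

**Step 2: half of the sequence is late.** The GAPs $F(P_M)$ and $B(\bar P_M)$ traverse the connector $(r,a_k)$ in opposite directions. Deleting it from their union leaves $X$ with a pendant path at $t$. Thus $(F(P_M),B(\bar P_M),X)$ is a fork, and one of its first two members is late.

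The graph $H_j$ contains $P_{j+1}$ and $\bar P_{j-1}$. By (2), if $F(P_j)$ is late then so is $F(P_{j+1})$, and if $B(\bar P_j)$ is late then so is $B(\bar P_{j-1})$. At least one of the following therefore holds:

- (F) $F(P_j)$ is late for all $j\ge M$.
- (B) $B(\bar P_j)$ is late for all $j\le M$.

**Step 3: the capacities.** In both $u_F$ and $u_B$, the arcs of $Z$ get the residual capacities of $g_M$. The following *wide* edges get capacity $8M/\theta$ in both directions:

- for $u_F$: the connectors of $Z$, the edge $(r',t)$, and all edges of $X$ except $(r,t)$;
- for $u_B$: the connectors of $Z$ and the two edges at $t$.

All other capacities are zero.

**Step 4: the run.** In case (F), use $u_F$. We show by induction that the flow on $Z$ equals $g_\tau-g_M$, where $\tau$ starts at $M$ and increases by at most one per augmentation. Each such augmentation carries at most one unit on the central edge. By Lemma 2, it adds at most 2 to the value, and the wide arcs keep residual capacity in $[4M/\theta,12M/\theta]$ through the first $M$ steps.

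Suppose that $j-1\le\tau<j\le 2M$. The residual arcs of $Z$ lie in $H_j$, so they contain no generating cycle. Every available GAP therefore uses the cycle of $X$, and equals $F(P)$ for a path $P$ in $H_j$. The GAP $F(P_j)$ is available and late, so by (2) the rule chooses it. This increases $\tau$, and the central edge prevents $\tau$ from passing $j$. The induction is complete.

In case (B), use $u_B$. Now $\tau$ decreases from $M$. For $j-1<\tau\le j$, the available GAPs have the form $B(P)$ with $P$ in $H_j$, since cycles through $t$ in the other direction are not generating. By (2), the rule chooses $B(\bar P_j)$, and the same bounds apply.

With maximal steps, $\tau$ is always an integer, and Lemma 5(c) gives the claim about residual capacities. Each of these $M$ steps carries one unit on the central edge, so at least half a unit arrives at $t$. In case (F) all of it adds to the value, and in case (B) at least $1/16$ of it does. Hence $\mathrm{OPT}\ge M/32$. $\square$

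**Theorem 8.** *Let $k\ge1$. For every priority order on the planar gain graph $G_k$, which has $32k+28$ arcs, there is a $2^{k-1}$-hard capacity function. In particular, for $0<\varphi\le1$ and any step lengths, the rule needs at least $\varphi\,2^{k-7}$ augmentations to reach value $\varphi\,\mathrm{OPT}$.*

*The gains have $O(k)$ bits and the capacities have $O(k^2)$ bits. With maximal steps, all positive residual capacities stay in $[1/2,\,768\cdot4^k]$ through the first $2^{k-1}$ augmentations.*

*Proof.* If the order fails to respect some $\delta$-fork, apply Lemma 3 with $L=M$ and $\theta=\delta$. Otherwise let $X$ be the last inner GAP. Its cycle has gain at least $1+\delta$ by Lemma 4(b), so Lemma 7 applies with $\theta=\delta$. In both cases $12M/\delta=768\cdot4^k$.

The ladder capacities are sums of products in which each $\beta_i$ has exponent $0$, $1$, or $-1$. They therefore have a common denominator of $O(k^2)$ bits. $\square$

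Scaling all capacities does not affect the choices of a priority rule. The bound on the number of augmentations thus also holds with integer capacities of $O(k^2)$ bits.

## 6 A Randomized Version

In this section the order is drawn from a distribution before the run. The capacities may depend on the distribution but not on the outcome.

The proof of Theorem 8 needs to know the last inner GAP, and a random order could hide it among exponentially many candidates. We add edges that reduce the number of candidates for $X$ to $O(k)$.

Let $\sigma=1-\delta/(2k+3)$ and $\lambda=\beta_k\sigma^{k+2}$. Form $G_k^+$ from $G_k$ by joining each ladder node $v$ to each hub with a *low spoke* and a *high spoke*. Their gains toward the hub are $\lambda^-(v)$ and $\lambda^+(v)$, where

$$\lambda^-(a_i)=\lambda\beta_i\sigma^{i+1},\qquad \lambda^-(b_i)=\lambda\sigma^{i+1},$$

$$\lambda^+(a_i)=\lambda\sigma^{-i-1},\qquad \lambda^+(b_i)=\lambda\beta_i^{-1}\sigma^{-i-1}.$$

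These gains lie in $[\beta_k^2\sigma^{2k+3},\sigma]$, so each spoke has loss at most $2^{k+1}\delta=1/64$. A path or cycle uses at most four spokes. Hence $G_k^+$ is moderate, and it has $m=O(k)$ arcs.

Call a local GAP *elementary* if its cycle contains its hub and has at most four arcs. Ladder nodes have bounded degree, so there are $O(k)$ elementary GAPs.

**Lemma 9.** *If an order on $G_k^+$ respects every fork, then it places no inner GAP after the last elementary GAP.*

*Proof.* Call a GAP *early* if it does not come after the last elementary GAP. If the first two members of a fork are early, so is the third.

Fix an inner GAP $y$, together with its ladder and its hub $r$. Let $v^-$ and $v^+$ denote the spokes from $v$ to $r$, and let $d_0$ be the connector used by $y$.

Let $W$ be a path in the ladder, and let $d,d'$ be distinct edges joining its first and last nodes to $r$. Write $[d,W,d']$ for the cycle that leaves $r$ by $d$, follows $W$, and returns by $d'$. Its gain is $\gamma(W)\gamma(d')/\gamma(d)$, where the gains of $d$ and $d'$ are measured toward $r$. If this cycle is generating, we regard it as a GAP with tail $(r,t)$.

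The following cycles are generating, and hence elementary:

1. $[v^-,(v,w),w^-]$ for a descending arc $(v,w)$;
2. $[v^+,(v,w),w^+]$ for a rising arc $(v,w)$;
3. $[v^-,W,w^+]$, where $W$ goes from $v$ to $w$ and is trivial or a central arc;
4. $[v^+,W,d_0]$, where $W$ is the trivial path at the ladder end $v$ of $d_0$;
5. $[b_{i-1}^+,C,a_{i-1}^-]$ for a corner $C$.

Indeed, in items 1 and 2 the gain is $\sigma^{-1}$ or $\sigma^{-1}\beta_{i-1}/\beta_i$. Item 3 holds because $\lambda^-<\lambda<\lambda^+$. Item 4 holds because $\lambda^+<1\le\gamma(d_0)$. In item 5 the gain is $\beta_{i-1}^2\sigma^{2i}/\beta_i$, which exceeds one by (1) and the bound $\sigma^{2i}>1-\delta$.

Suppose that $W_1W_2$ is a path and that $[d,W_1,d']$ and $[d',W_2,d'']$ are early. They form a fork at $d'$ whose third member is $[d,W_1W_2,d'']$, so this GAP is early too. Gluing items 1–4 in this way gives two facts:

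- For every path $W$ from $a_{i-1}$ to $b_{i-1}$ in $Z_{i-1}$, the GAP $[a_{i-1}^-,W,b_{i-1}^+]$ is early. Here we use the shape of $W$ from Lemma 4(a).
- For every rising path $R$ from a node $v$ to the ladder end of $d_0$, both $[v^-,R,d_0]$ and $[v^+,R,d_0]$ are early.

By Lemma 4(b), the cycle $D$ of $y$ consists of a corner $C=(b,c,a)$ and a path $W$ from $a$ to $b$ in $Z_{i-1}$, where $a=a_{i-1}$ and $b=b_{i-1}$. The early GAPs $[a^-,W,b^+]$ and $[b^+,C,a^-]$ traverse both spokes in opposite directions, and form a fork at each of them. This yields two early GAPs with cycle $D$. The first, $y_a$, has tail $a^-$ followed by $(r,t)$. The second, $y_b$, has tail $b^+$ followed by $(r,t)$.

The nodes $a$ and $b$ separate the lower levels from the rest of the ladder. So the root of $y$ is $a$, $b$, or $c$. Let $R$ be the rising part of its tail.

- If the root is $a$, then $(y_a,[a^-,R,d_0],y)$ is a fork at $a^-$.
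- If the root is $b$, then $(y_b,[b^+,R,d_0],y)$ is a fork at $b^+$.
- If the root is $c$, then $(y_b,[b^+,(b,c)R,d_0],y)$ is a fork at $b^+$.

In each case $y$ is early. $\square$

**Theorem 10.** *For every probability distribution on the priority orders of $G_k^+$, there are capacities of $O(k^2)$ bits with the following property. For $0<\varphi\le1$ and any step lengths, an order drawn once from the distribution needs $\Omega(\varphi\,2^k/k)$ augmentations in expectation to reach value $\varphi\,\mathrm{OPT}$.*

*Proof.* Every cycle gain in $G_k^+$ is a rational number of $O(k^2)$ bits. We may therefore choose a power of two $\theta\le\delta$, with $\log(1/\theta)=O(k^2)$, such that every generating cycle has gain at least $1+\theta$. Every fork is then a $\theta$-fork.

Suppose first that, with probability at least $1/2$, the order fails to respect some fork. Apply Lemma 3 with $L=m2^{m+k}$. Its capacity function is determined by a set of edges and one arc, so there are at most $m2^m$ possibilities. One of them is $L$-hard with probability at least $1/(m2^{m+1})$. On it, the expected number of augmentations is at least $\varphi\,2^{k-7}$.

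Otherwise the order respects every fork with probability at least $1/2$. In that event, by Lemma 9, Lemma 7 applies with $X$ the last elementary GAP. There are only $O(k)$ capacity functions $u_F$ and $u_B$ that can arise. One of them is $2^{k-1}$-hard with probability $\Omega(1/k)$. $\square$

## 7 Rounding the Residual Capacities

In this section we consider rules that lie between priority rules and Wayne's rule.

Fix $\alpha>1$. The *class* of a residual arc is $\lfloor\log_\alpha u_f(e)\rfloor$. An *$\alpha$-coarse rule* on a gain graph is given by a fixed total order on pairs, each consisting of a GAP and a list of classes for its arcs. The rule takes a maximal step along the available GAP whose current pair comes first. Any score computed from a GAP and its rounded residual capacities, with fixed tie-breaking, defines such a rule.

Part (a) of the next theorem is the analysis of Wallacher and Wayne with rounded weights. Part (b) shows that a polynomial dependence on $\alpha$ is unavoidable.

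**Theorem 11.**

*(a) On every gain graph, some $\alpha$-coarse rule reaches value $(1-\epsilon)\mathrm{OPT}$ within $\lceil\alpha m\ln(1/\epsilon)\rceil$ augmentations, for all capacities and all $0<\epsilon<1$.*

*(b) Let $2^{27}\le\alpha\le2^{m/16}$. There is a planar gain graph with at most $m$ arcs on which every $\alpha$-coarse rule needs $\Omega(m\sqrt\alpha/\log\alpha)$ augmentations, for some rational capacities, to reach value $\mathrm{OPT}/2$.*

*Proof.* (a) Give weight $\alpha^{-j-1}$ to the arcs of class $j$, and choose a GAP of largest ratio. On residual arcs, $1/\alpha\le w(e)u_f(e)<1$. An optimal flow $f^*$ thus has $\|f^*-f\|_w\le m$. By Lemma 1, the chosen ratio is at least $(\mathrm{OPT}-\mathrm{val}(f))/m$. A maximal step $h$ has $\|h\|_w\ge1/\alpha$, so it closes at least a $1/(\alpha m)$ fraction of the gap.

(b) Let $k$ be the largest integer with $2^{11}4^k\le\alpha$. Then $k\ge8$ and $32k+30\le m$. Take $J=\lfloor m/(32k+30)\rfloor$ copies of $G_k$, and join the sink of each to a new sink by an *outlet* edge of gain one. Each GAP of this graph is a GAP of one copy, extended by its outlet.

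Restricting the rule to lists in which every class is zero gives a priority order on each copy. Give each copy twice the capacities that Theorem 8 provides for its order. Give its outlet capacity $V=2^{k-5}\ge8$ toward the new sink, and zero in reverse. Each copy can deliver $V$, so $\mathrm{OPT}=JV$.

We claim that a copy that has received at most $V/16$ augmentations has followed the maximal-step run of Theorem 8, scaled by two. Along that run each step adds at most 4, so the copy has delivered at most $V/4$. Its outlet then has residual capacity between 6 and $V$, and cannot shorten the next step. All positive residual capacities inside the copy lie in $[1,1536\cdot4^k]\subseteq[1,\alpha)$. Hence every available GAP of the copy has all classes zero, and the next augmentation in the copy again follows its priority order. The claim follows by induction.

Once the total value is at least $JV/2$, at least $J/3$ copies have delivered more than $V/4$. This takes at least $JV/48=\Omega(m\sqrt\alpha/\log\alpha)$ augmentations. $\square$

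Finally, we show that no construction confined to a single class can improve the exponent $1/2$. The monotonicity of the ratio used below is standard; see [3].

**Theorem 12.** *Let $0<\epsilon\le1/2$ and $\alpha\ge1$. There is a bound $T=O(m\sqrt\alpha\log(m\alpha/\epsilon))$ with the following property. If minimum mean canceling takes maximal steps, and all positive residual capacities stay in $[1,\alpha]$ through its first $T$ augmentations, then it reaches value $(1-\epsilon)\mathrm{OPT}$ within these augmentations.*

*Proof.* Let $w\equiv1$. Let $h_1,h_2,\dots$ be the augmentations and $\mu_1,\mu_2,\dots$ their ratios. A sum $h=h_i+\dots+h_j$ is positive only on arcs that were residual before step $i$. By Lemma 1,

$$\sum_{l=i}^j\mu_l\|h_l\|=\mathrm{val}(h)\le\mu_i\|h\|. \tag{3}$$

Taking $j=i+1$ and using the triangle inequality shows that the ratios do not increase.

Consider a *window* of $2m$ consecutive steps $i,\dots,j$, and let $\Lambda=\sum_{l=i}^j\|h_l\|$ be its length. Suppose an arc is saturated $c\ge1$ times in the window. Its flow is the same after the first and last of these steps, although at least $c-1$ units entered it in between. Every step saturates an arc, so the numbers $c-1$ sum to at least $m$. Hence $\|h\|\le\Lambda-m$, and (3) gives

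$$\mu_j\le\mu_i(1-m/\Lambda)\le\mu_i\exp(-m/\Lambda).$$

Now suppose that the ratio falls by at most a factor of two over $q$ consecutive windows, with lengths $\Lambda_1,\dots,\Lambda_q$. The net change $h$ has $\|h\|\le m\alpha$, so (3) gives $\sum_l\Lambda_l\le2m\alpha$. By the Cauchy–Schwarz inequality,

$$\ln2\ \ge\ \sum_{l=1}^q\frac m{\Lambda_l}\ \ge\ \frac{q^2}{2\alpha}.$$

The ratio therefore halves every $O(m\sqrt\alpha)$ steps.

By Lemma 1, the gap before step $j$ is at most $\mu_jm\alpha$. Also $\mathrm{OPT}\ge\mathrm{val}(h_1)\ge\mu_1$. Thus $\lceil\log_2(m\alpha/\epsilon)\rceil$ halvings suffice. $\square$

## 8 An Open Problem

For $\alpha$-coarse rules, a gap remains between $m\sqrt\alpha/\log\alpha$ and $m\alpha$. Theorem 12 does not close it, because its proof needs the weights to stay fixed. It does show that a lower bound with a larger exponent would have to use several classes.

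It is also natural to ask whether Theorem 8 survives when the flow is rounded to a vertex after every augmentation, a modification that Wayne [15] proposed for his own rule. Our proof does not extend to this case. In Lemma 3, every edge of the neglected GAP $z$ is residual in both directions, so the rounding procedure would cancel it.
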